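# Low-Rank Matrix Recovery with Closely Spaced Change-Points: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study compressed sensing of an $m\times m$ matrix that undergoes low-rank jumps at unknown times. Existing guarantees for this model need each segment to be long enough to estimate its own matrix. We show that recoverability is governed instead by one explicit number, the *load* $\Lambda$ of the sequence. Without noise, all matrices and change-points are recoverable if $\Lambda<1$. For generic jumps they are not if $\Lambda>1$, and for arbitrary jumps they are not if $\Lambda>12$. The required spacing can therefore be free of the dimension: three measurements can determine the matrix between two rank-one jumps. For generic jumps, a polynomial-time algorithm reaches the threshold up to logarithmic factors, for any number of change-points. With noise of variance $\sigma^2$, the squared error is at least of order $\sigma^2\Lambda$. The same algorithm attains this rate up to a subpolynomial factor when the subspaces of the jumps are well separated.

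**Keywords:** Compressed sensing, low-rank estimation, minimal spacing, multiple change-point detection, sharp threshold

## 1. Introduction

A rank-$r$ matrix of size $m\times m$ can be recovered from about $rm$ random linear measurements (Recht et al., 2010; Candès and Plan, 2011). When measurements arrive over time, the matrix may change before they are all collected. Shi, Wang and Zou (2024) formalized this as trace regression with change-points. We consider the compressed sensing version of their model,

$$y_i=\langle X_i,\Theta_i\rangle+\xi_i,\qquad i=1,\dots,N. \tag{1}$$

Here $\Theta=(\Theta_1,\dots,\Theta_N)$ is a deterministic sequence of $m\times m$ matrices, not all zero. Unless stated otherwise, the $X_i$ have independent $N(0,1)$ entries and the $\xi_i$ are independent $N(0,\sigma^2)$. Put $\Theta_0=0$, and define the jumps and their ranks by

$$\Delta_i=\Theta_i-\Theta_{i-1},\qquad r_i=\operatorname{rank}\Delta_i .$$

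The change-points are the indices $i\ge2$ with $\Delta_i\ne0$. Their number $s$, their positions and the ranks $r_i$ are unknown.

The procedure of Shi et al. (2024) uses windows that contain at most one change and enough data to estimate a matrix from scratch. For multivariate regression with equally spaced changes, their Remark 17 arrives at the requirement that $srm$ be small relative to the sample size. This leaves a basic question open: *which configurations of change-points allow recovery at all?*

To state the answer, let $d(r)=r(2m-r)$ be the dimension of the set of rank-$r$ matrices. A *window* is a nonempty interval $W=\{a+1,\dots,b-1\}\subseteq\{1,\dots,N\}$. It is *inner* if $b\le N$ and *terminal* if $b=N+1$. Its jumps are those indexed by $J(W)=\{a+1,\dots,\min(b,N)\}$. Let $D_W=\Theta_b-\Theta_a$ for an inner window and $D_W=0$ for a terminal one. The *defect* of $W$ and the *load* of $\Theta$ are

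$$\delta(W)=\sum_{i\in J(W)}d(r_i)-d(\operatorname{rank}D_W),\qquad \Lambda=\max_W\frac{\delta(W)}{|W|}. \tag{2}$$

The defect counts the parameters of the jumps, less those already fixed by the two ends of the window. We prove that the threshold for exact recovery is $\Lambda=1$. Three examples show what this means.

**Example 1 (Unrelated matrices)** *Let $s\ge1$, and let the segments carry generic matrices of rank $r\le m/2$. Then $\Lambda=4r(m-r)/n_{\min}$, where $n_{\min}$ is the shortest segment length. This is the scaling found by Shi et al. (2024).*

**Example 2 (Closely spaced changes)** *If the ranks of the jumps of an inner window add up to $\operatorname{rank}D_W$, then*
$$\delta(W)=2\sum_{i<j\in J(W)}r_ir_j,$$
*which does not involve $m$. For instance, let $m\ge3$, and let the sequence take the values $A$, $A+B$, $A+B+C$ with $A,B,C$ generic of rank one. Segment lengths $4$, $3$ and $6m-9$ give $\Lambda<1$. The sample size exceeds the number of matrix parameters by one.*

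**Example 3 (No long segment)** *Start from a generic matrix of full rank, and apply $s\ge m$ generic rank-one jumps. If every segment has length $3m$, then $\Lambda<1$, although each matrix has $m^2$ free entries.*

### 1.1 Our contributions

On the theoretical side, we determine the limits of recovery. The condition $\Lambda<1$ is sufficient for every sequence. The condition $\Lambda\le1$ is necessary for generic sequences, so the requirement on each window is exact to within one measurement. For every sequence and every design, $\Lambda\le12$ is necessary. With noise, $\sigma^2\Lambda$ is a local minimax lower bound, up to a constant.

On the methodological side, we give a polynomial-time procedure that needs neither the change-points nor the ranks. It fits a convex program across many segments at once and randomly discards the parts of the sample that obstruct the fit. It then uses the matrices already recovered to lower the dimension of the remaining problems.

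### 1.2 Related literature

For a single matrix, Eldar et al. (2012) showed that $d(r)+1$ random measurements suffice, and Rong et al. (2021) developed such counts by algebraic geometry. Our sufficiency proof builds on this dimension counting. Conditions indexed by subsets of signals appear for jointly sparse vectors with known labels in Duarte et al. (2013). The non-uniqueness of low-rank decompositions is classical (Landsberg, 2012), as is the theory of rank additivity (Marsaglia and Styan, 1974).

For time-varying matrices, Xu and Davenport (2016) and Chen et al. (2023) treat gradual drift. Abrupt low-rank changes are studied by Shi et al. (2024) and, in autoregressive models, by Bai et al. (2023) and Enikeeva et al. (2023). In vector models, Rinaldo et al. (2021) and Pilliat et al. (2023) obtain worst-case conditions on spacing and jump size, and Gao and Wang (2022) place sparsity on the jump alone. To our knowledge, no earlier work characterizes the recoverable configurations in Model (1).

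Our algorithm borrows the absolute loss with a nuclear norm penalty (Elsener and van de Geer, 2018), unbalanced Haar bases (Fryzlewicz, 2007), randomized filtering from robust statistics (Diakonikolas et al., 2019) and the bandwidth rule of Lepski (1990).

### 1.3 Structure of the paper

Section 2 establishes the limits of recovery. Section 3 presents the algorithm and its guarantee, and Section 4 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

### 1.4 Notations

We write $[p]=\{1,\dots,p\}$ and $L=\lceil\log_2N\rceil$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $D^+$ is the pseudoinverse of $D$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed and sufficiently large.

Given the ranks $r_i$, a statement holds for *generic* sequences if it holds for $\Delta_i=U_iV_i^\top$ with Lebesgue-almost all $U_i,V_i\in\mathbb R^{m\times r_i}$.

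For a window $W$, let $s_W$ be its number of nonzero jumps and let $R=\sum_{i\in J(W)}r_i$. For an inner window, set

$$R'=R-\max_{i\in J(W)}r_i,\qquad e=R-\operatorname{rank}D_W .$$

Thus $e$ is the rank lost through cancellation. For a terminal window, set $R'=R$.

## 2. Limits of recovery

### 2.1 Joint minimization scheme

For noiseless data, we choose the sequence with the fewest parameters:

$$\min_{Z_1,\dots,Z_N}\ \sum_{i=1}^Nd\big(\operatorname{rank}(Z_i-Z_{i-1})\big)\quad\text{subject to}\quad Z_0=0,\quad\langle X_i,Z_i\rangle=y_i\ \ (i\in[N]). \tag{3}$$

This program has no tuning parameter. It is not computationally efficient, and we use it to locate the threshold.

### 2.2 Theoretical analysis

**Theorem 1 (Exact threshold)** *Let $\sigma=0$.*

*(i) If $\Lambda<1$ and $(X_1,\dots,X_N)$ has a density, then almost surely $\Theta$ is the unique solution of (3).*

*(ii) Fix any design and any ranks $r_i$. If $\Theta$ is generic and $\Lambda>1$, then infinitely many sequences share the change-points, the jump ranks and the data of $\Theta$.*

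*(iii) If $\Lambda>12$, the conclusion of (ii) holds for every design, with no genericity assumption.*

The negative statements hold even when the change-points and jump ranks are known. For generic sequences, not knowing them therefore costs at most one measurement in each window.

Part (iii) rests on the next lemma, which also gives the size of the defect.

**Lemma 2 (Size of the defect)** *For every window $W$ there is a linear space $\mathcal L$ of sequences vanishing outside $W$, with*
$$\delta(W)/12\le\dim\mathcal L\le\delta(W),$$
*such that all sequences in $\Theta+\mathcal L$ have jump ranks at most $r_i$. For an inner window,*

$$\max\Big\{\frac{me}2,\ \frac{\min(R,m)R'}4\Big\}\le\delta(W)\le2me+2\min(R,m)R'. \tag{4}$$

**Remark 3** *By (4), a group of jumps of small total rank requires order $m$ measurements between them only if the jumps cancel. The extreme case is a rank-$r$ change that is undone by the next one, for which $\delta(W)=2d(r)$. Dimension-dependent spacing is thus necessary in the worst case, and the load identifies the sequences that need it.*

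The load also bounds the accuracy attainable with noise.

**Theorem 4 (Lower bound with noise)** *Let $\sigma>0$. For every $\Theta$ and every estimator $\widehat\Theta$, there is a sequence $\Theta'$ with the same change-points and jump ranks as $\Theta$, and with $\sum_i\|\Theta_i'-\Theta_i\|_F^2\le16\sigma^2\Lambda N$, such that*

$$\mathbb P_{\Theta'}\Big(\max_i\|\widehat\Theta_i-\Theta_i'\|_F^2\ge c\,\sigma^2\Lambda\Big)\ge\frac12 .$$

## 3. Recovery in polynomial time

### 3.1 Preview of the results

Suppose the matrices at both ends of a window are known. If its jumps do not cancel, they all lie in the row and column spaces of $D_W$. The dimension of the problem then drops from $m$ to $R$.

Even so, no single segment of the window need be long enough, as in Example 3. We must pool segments whose boundaries are unknown and whose jumps may have very different sizes. Algorithm 1 does this and returns a list containing at least one of their matrices. Algorithm 2 applies it repeatedly until all matrices are found.

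### 3.2 An algorithm for joint recovery

Fix $\mu\in[m]$. Split a matrix $A$ into its top-left $\mu\times\mu$ block $A^{(1)}$, the rest $A^{(2)}$ of its first $\mu$ rows, and its last $m-\mu$ rows $A^{(3)}$. Define

$$\|A\|_\diamond=\sqrt\mu\,\|A^{(1)}\|_*+\sqrt m\,\|A^{(2)}\|_*+\sqrt m\,\|A^{(3)}\|_*,$$
$$\operatorname{cost}(A)=\mu\operatorname{rank}A^{(1)}+m\operatorname{rank}A^{(2)}+m\operatorname{rank}A^{(3)}.$$

Let $p$ be a power of two and let $S\subseteq[p]$ be nonempty. Consider a dyadic interval $I\subseteq[p]$ whose halves meet $S$ in nonempty sets $I',I''$ of sizes $k',k''$, and put

$$\phi_I=\sqrt{\frac{k'k''}{k'+k''}}\Big(\frac{\mathbf 1_{I'}}{k'}-\frac{\mathbf 1_{I''}}{k''}\Big).$$

Together with $\phi_0=|S|^{-1/2}\mathbf 1_S$, these vectors form an orthonormal basis of $\mathbb R^S$. For matrices $Z=(Z_j)_{j\in S}$, write $Z[I]=\sum_j\phi_I(j)Z_j$ and $\|Z\|_S=\sum_I\|Z[I]\|_\diamond$, where the sum includes $I=0$.

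> **Algorithm 1: Fit and filter**
>
> **Input:** $n$ observations in time order, $\mu$ and $\sigma$.
>
> Let $\ell=\lceil C_1\mu L^4\rceil$ and $\lambda=(\mu L^3)^{-1/2}$. Let $p$ be the largest power of two with $2\ell p\le n$; return an empty list if there is none. Cut the first $2\ell p$ observations into $p$ consecutive batches. Split batch $j$ into a training half $T_j$ and a validation half.
>
> Make $6L$ runs, each starting from $S=[p]$. While $|S|>p/2$:
>
> 1. Compute the minimum-norm minimizer $\widehat Z$ of
> $$\sum_{j\in S}\frac1\ell\sum_{i\in T_j}|y_i-\langle X_i,Z_j\rangle|+\lambda\|Z\|_S,$$
> and add every $\widehat Z_j$ to the list.
> 2. Let $v_j$ be the mean absolute validation residual of $\widehat Z_j$ in batch $j$. Call $j$ *suspicious* if $v_j>2\sigma$.
> 3. If no batch is suspicious, end the run. Otherwise delete one suspicious $j$ from $S$, with probability proportional to $v_j$.

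In the main algorithm, the even indices are reserved for Stage II. The odd indices are dealt cyclically into $2L$ folds, two for each round of Stage I.

> **Algorithm 2: Joint recovery of matrices and change-points**
>
> **Input:** the data, $\sigma$, and a tolerance $\zeta$ if $\sigma>0$.
>
> **Stage I: Building a pool.** Start from $\mathcal P=\{0\}$ and make $L$ rounds of the following steps.
>
> 1. For each ordered pair $(\widehat A,\widehat B)\in\mathcal P^2$, take a full singular value decomposition $\widehat B-\widehat A=U\Sigma V^\top$. For each interval of $[N]$ and each $\mu\in[m]$, run Algorithm 1 on the observations $(U^\top X_iV,\ y_i-\langle X_i,\widehat A\rangle)$ from the round's first fold in that interval. Each output $Z$ gives a candidate $\widehat A+UZV^\top$.
> 2. For each interval, add to $\mathcal P$ the candidate with the least residual sum of squares on the round's second fold in that interval.
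>
> **Stage II: Assignment.**
>
> If $\sigma=0$, keep $0$ and the members of $\mathcal P$ that fit some even observation exactly. Let $\widehat\Theta_i$ be the kept matrix that fits observation $i$.
>
> If $\sigma>0$, then for $C_2L\le h\le N$ let $Q_{i,h}\in\mathcal P$ minimize the residual sum of squares on the even indices within distance $h$ of $i$. Put $\omega_h=C_2(\zeta+\sigma\sqrt{L/h})$. Set $\widehat\Theta_i=Q_{i,h}$ for the largest $h$ such that $\|Q_{i,h}-Q_{i,h'}\|_F\le2\omega_{h'}$ for all $C_2L\le h'\le h$.

For $m\le N$, the algorithm uses $N^{O(1)}$ convex programs and singular value decompositions. As is customary, we treat these as solved exactly.

### 3.3 Theoretical investigation of Algorithm 2

With noise, jumps that nearly cancel behave like jumps that do cancel, so the guarantee needs a measure of conditioning. Call an inner window *$\kappa$-conditioned* if

$$\|D_W^+(\Theta_i-\Theta_a)\|_{\rm op}\le\kappa\quad\text{and}\quad\|(\Theta_i-\Theta_a)D_W^+\|_{\rm op}\le\kappa\qquad\text{for all }i\in W.$$

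Every inner window has this property for some finite $\kappa$. Define

$$\bar\delta_\kappa(W)=\begin{cases}\min\{mR',\ RR'+m\,s_W\,e\}&\text{if }W\text{ is inner and }\kappa\text{-conditioned},\\ mR'&\text{otherwise},\end{cases}\qquad\bar\Lambda_\kappa=\max_W\frac{\bar\delta_\kappa(W)}{|W|}.$$

**Remark 5 (Comparison with the load)** *Terminal windows satisfy $\bar\delta_\kappa\le\delta$. For inner windows, (4) gives the following.*

*(a) If $\Theta$ is generic, each window has $e=0$ or $R\ge m$. Hence $\bar\Lambda_\infty\le4\Lambda$, for any number of change-points.*

*(b) If all inner windows are $\kappa$-conditioned, then $\bar\Lambda_\kappa\le(2s+6)\Lambda$, whatever cancellations occur.*

*(c) In Example 1, $e\ge R'$ in each window. Hence $\bar\Lambda_1\le2\Lambda$.*

*(d) Suppose $e=0$, and let $\mathbf V$ concatenate orthonormal bases of the row spaces of the jumps. Then $D_W^+(\Theta_i-\Theta_a)=(\mathbf V^\top)^+E\mathbf V^\top$ for a coordinate projector $E$, and likewise for columns. So $\kappa$ depends on the angles between the jumps and not on their sizes. For independent, uniformly random subspaces with $R\le m/4$, Gaussian singular value bounds (Vershynin, 2018) show that $\mathbf V$ has condition number at most $16$ with probability $1-Ce^{-cm}$. Windows with $R>m/4$ satisfy $mR'\le16\delta(W)$. Hence $\bar\Lambda_{16}\le16\Lambda$ with probability $1-CN^2e^{-cm}$.*

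Let $h_i$ be the largest $h\le N$ such that $\Theta$ is constant on $[i-h,i+h]\cap[N]$.

**Theorem 6 (Polynomial-time recovery)** *Let $\kappa\ge1$ and $K\ge2$ satisfy $K\bar\Lambda_\kappa L^5\le c$. Put*

$$T=\min\Big\{s+1,\ \Big\lceil\frac{\log N}{\log K}\Big\rceil\Big\},\qquad\varepsilon=(C\kappa)^T\sigma\sqrt{K\bar\Lambda_\kappa L^5}.$$

*With probability at least $1-1/N$, the following hold.*

*(i) Every $\Theta_i$ is within Frobenius distance $\varepsilon$ of a member of $\mathcal P$.*

*(ii) If $\sigma=0$, then $\widehat\Theta=\Theta$.*

*(iii) If $\sigma>0$ and $\zeta\ge\varepsilon$, then for all $i$ with $h_i\ge CL$,*
$$\|\widehat\Theta_i-\Theta_i\|_F\le C\big(\zeta+\sigma\sqrt{L/h_i}\big).$$

Stage I does not use $\kappa$ or $K$, so they may be optimized. Taking $K=2$ or $K=\exp\sqrt{\log N}$, and using Remark 5, gives the following.

**Corollary 7 (Exact recovery)** *Let $\sigma=0$. Algorithm 2 recovers all matrices and change-points with probability at least $1-1/N$ if $\Theta$ is generic and $\Lambda\le c/L^5$. The same holds for an arbitrary $\Theta$ if $\Lambda\le c/\{(s+1)L^5\}$.*

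**Corollary 8 (Recovery with noise)** *Suppose that $\kappa$ and $\bar\Lambda_\kappa/\Lambda$ stay bounded as $N\to\infty$. If $s$ is bounded and $\Lambda L^5\to0$, then Theorem 6 holds with $\varepsilon^2=O(\sigma^2\Lambda L^5)$. If $s$ is arbitrary and $\Lambda\le N^{-\gamma}$ for a fixed $\gamma>0$, it holds with $\varepsilon^2\le\sigma^2\Lambda N^{o(1)}$.*

**Remark 9 (Optimality and localization)** *Near a generic sequence, and for fixed jump ranks, the ranks of all $D_W$ are constant and their pseudoinverses are continuous. For small $\sigma$, Corollary 8 therefore also covers the alternatives in Theorem 4, with $2\kappa$ in place of $\kappa$. Under its conditions, $\sigma^2\Lambda$ is then the local minimax rate for the segment matrices, up to the stated factors.*

*If a jump satisfies $\|\Delta_\tau\|_F\ge C\zeta$, part (iii) shows that the error is below $\|\Delta_\tau\|_F/4$ wherever $h_i\ge CL(1+\sigma^2/\|\Delta_\tau\|_F^2)$. The width of the estimated transition thus carries no factor of $m$.*

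## 4. Conclusion

The load determines when a matrix sequence with low-rank jumps can be recovered, and how accurately. It replaces the minimal spacing by a condition on all windows, in which cancellation between jumps determines the role of the dimension.

The results have several limits. They concern the compressed sensing design, and the lower bounds refer to the class specified by the jump ranks. We have not optimized the logarithmic factors or the degree of the running time. Finally, when a window has many jumps and slight cancellation, $0<e\ll R'$, our efficient guarantee can lose a further factor of order $s$. We do not know whether this loss is necessary.

## Appendix A. Key results

We use three further lemmas, proved in Appendix B.

**Lemma 10** *For a window $W$, let $\mathcal V_W$ be the set of sequences $Z$ that agree with $\Theta$ outside $W$ and satisfy*
$$\sum_{i\in J(W)}d\big(\operatorname{rank}(Z_i-Z_{i-1})\big)\le\sum_{i\in J(W)}d(r_i).$$
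*Then $\mathcal V_W$ is semialgebraic, of dimension at most $\delta(W)$.*

**Lemma 11 (Fit and filter)** *Apply Algorithm 1 to $n\le N$ observations $y_i=\langle X_i,A_i\rangle+\xi_i$ with deterministic $A_i$. Suppose there are matrices $M_i$ with $\|A_i-M_i\|_F\le\eta$, and an integer $1\le q\le8\mu$, such that the pair $(A_i,M_i)$ changes at most $q$ times and*
$$\operatorname{cost}(M_1)+\sum_{i\ge2}\operatorname{cost}(M_i-M_{i-1})\le q\mu .$$
*If $n\ge Cq\mu L^4$, then with probability at least $1-N^{-5}$ the list contains a matrix within distance $4\eta+C\sigma\sqrt{q\mu L^4/n}$ of one of the $A_i$.*

**Lemma 12 (Selection)** *Take $n\ge CL$ observations with a common matrix $A$, and a fixed set $\mathcal Q$ of at most $N^{13}$ matrices. With probability at least $1-N^{-5}$, the least-squares choice $\widehat Q\in\mathcal Q$ satisfies*
$$\|\widehat Q-A\|_F\le C\min_{Q\in\mathcal Q}\|Q-A\|_F+C\sigma\sqrt{L/n}.$$

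### A.1 Proof of Theorem 1

**Part (i).** Fix a window $W$. Consider the pairs $(Z,(X_i)_{i\in W})$ such that $Z\in\mathcal V_W$ and, for every $i\in W$,
$$Z_i\ne\Theta_i\quad\text{and}\quad\langle X_i,Z_i-\Theta_i\rangle=0 .$$
Given $Z$, each $X_i$ is confined to a hyperplane. By Lemma 10, these pairs form a semialgebraic set of dimension at most $\delta(W)+|W|(m^2-1)$. Since $\Lambda<1$, this is less than $|W|m^2$, so the projection onto the design coordinates is Lebesgue null. Almost surely, then, no such $Z$ exists for any window.

Now suppose that $Z\ne\Theta$ is feasible in (3), with an objective value no larger than that of $\Theta$. Split $\{i:Z_i\ne\Theta_i\}$ into maximal intervals $W$. The sets $J(W)$ are disjoint, and outside them the jumps of $Z$ and $\Theta$ agree. Hence, for at least one such $W$, the contribution of $J(W)$ to the objective is no larger for $Z$ than for $\Theta$. The sequence equal to $Z$ on this $W$ and to $\Theta$ elsewhere is of the kind just excluded.

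**Part (ii).** For generic $\Theta$, every inner window has $\operatorname{rank}D_W=\min(R,m)$. Suppose an inner window has $\delta(W)>|W|$. The tuples of matrices of ranks $(r_i)_{i\in J(W)}$ form a manifold of dimension $\sum_{J(W)}d(r_i)$. Map each tuple to its sum, together with the $|W|$ measurements of its partial sums. The image has dimension at most
$$d(\min(R,m))+|W|<\sum_{i\in J(W)}d(r_i).$$

The map is smooth and semialgebraic. Outside a null set, its differential therefore has locally constant rank, which is at most the dimension of the image. By the constant rank theorem, the fibre through a generic tuple has positive dimension. Every point of this fibre gives a sequence with the same jump ranks and the same data. For a terminal window, omit the sum from the map.

**Part (iii).** Choose $W$ with $\delta(W)>12|W|$. The space $\mathcal L$ of Lemma 2 has dimension greater than $|W|$. It therefore contains some $H\ne0$ with $\langle X_i,H_i\rangle=0$ for all $i$. The sequences $\Theta+tH$ produce the same data. Their jump ranks are at most $r_i$, with equality for small $|t|$. ∎

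### A.2 Proof of Theorem 4

Let $W$ attain the maximum in (2), take $\mathcal L$ from Lemma 2, and put $k=\dim\mathcal L$. Let $H^{1},\dots,H^{k}$ be a basis of $\mathcal L$ that is orthonormal for $\sum_i\langle H_i,H_i'\rangle$. Draw
$$\Theta'=\Theta+\sigma\sum_{l=1}^kz_lH^{l},\qquad z\sim N(0,I_k).$$
Its jump ranks equal $r_i$ almost surely.

Given the data, $z$ is Gaussian with covariance $(I+G)^{-1}$, where $G$ is the Gram matrix of the measured basis sequences. Since $\mathbb E\operatorname{tr}G=k$, we have $\operatorname{tr}G\le4k$ with probability at least $3/4$. On this event, at least half of the eigenvalues of $G$ are at most $8$. By Anderson's inequality, any estimate $\widehat z$ then satisfies $\|\widehat z-z\|^2\ge ck$ with posterior probability at least $3/4$.

Apply this to the coordinates of the projection of $(\widehat\Theta-\Theta)/\sigma$ onto $\mathcal L$. With probability at least $9/16$,
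$$|W|\max_i\|\widehat\Theta_i-\Theta'_i\|_F^2\ge c\sigma^2k\ge c\sigma^2\Lambda|W|/12 .$$
Finally, $\|z\|^2\le16k\le16\Lambda N$ except with probability at most $1/16$. Some $z$ in this ball therefore has the required property. ∎

### A.3 Proof of Theorem 6

Write $\bar\Lambda=\bar\Lambda_\kappa$. The terminal window $[N]$ gives $\bar\Lambda\ge m/N$, so $m\le N$ and $N$ is large. The pool has at most $N^3$ members, and each round has at most $N^{13}$ candidates.

Set $\varepsilon_0=0$ and
$$\varepsilon_{t+1}=C\kappa\varepsilon_t+C\sigma\sqrt{K\bar\Lambda L^5}.$$
Call an index $i\ge0$ *solved* after round $t$ if the pool contains a matrix within $\varepsilon_t$ of $\Theta_i$. A *gap* is a maximal interval of unsolved indices. It is a union of whole segments and has $R'\ge1$.

**Step 1: a good candidate in every large part of a gap.** Condition on the first $t$ rounds. Let $W$ be a gap, write $\bar\delta=\bar\delta_\kappa(W)$, and let $W_1\subseteq W$ be an interval with $|W_1|\ge|W|/K$. Then $|W_1|\ge\bar\delta/(K\bar\Lambda)$.

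If $W$ is inner, fix a jump of largest rank in $J(W)$. Let $W_2$ be the longer of the parts of $W_1$ before and after it. In the first case put $B_i=\Theta_i-\Theta_a$, and choose $\widehat A,\widehat B\in\mathcal P$ within $\varepsilon_t$ of $\Theta_a,\Theta_b$. In the second case exchange the roles of $a$ and $b$. If $W$ is terminal, take $W_2=W_1$, $B_i=\Theta_i-\Theta_a$ and $\widehat B=\widehat A$ within $\varepsilon_t$ of $\Theta_a$.

In all cases $|W_2|\ge|W_1|/2$. On $W_2$, the $B_i$ are, up to sign, partial sums of jumps of total rank at most $R'$. The matrices seen by Algorithm 1 are $A_i=\Theta_i-\widehat A$, expressed in the singular bases of $\widehat B-\widehat A$. They satisfy $\|A_i-B_i\|_F\le\varepsilon_t$, and the rotated designs are still standard Gaussian. We verify the hypotheses of Lemma 11 in two cases.

*Case I: $\bar\delta=mR'$.* Take $\mu=m$, $M_i=B_i$ and $\eta=\varepsilon_t$. If $R'\le m$, use the interval $W_3=W_2$ and $q=2R'$. Otherwise cut $W_2$ into $\lceil R'/m\rceil$ nearly equal pieces. The jumps inside one piece $W_3$ have total rank at most $m$, and we use $q=2m$. Either way, $q\mu/|W_3|\le CK\bar\Lambda$.

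*Case II: $\bar\delta=RR'+ms_We<mR'$.* Here $W$ is $\kappa$-conditioned, $R<m$ and $\bar\delta<m^2$. Take $W_3=W_2$ and
$$\mu=\max\big\{R,\lceil\sqrt{\bar\delta}\,\rceil\big\}\le m.$$
Since $R'^2\le\bar\delta$, we have $\mu R'\le2\bar\delta$.

Write $D=D_W$. Let $P$ and $P'$ project onto the first $\mu$ left and right singular vectors of $\widehat B-\widehat A$. This matrix is within $2\varepsilon_t$ of $\pm D$, whose rank is at most $\mu$. The Eckart–Young theorem gives
$$\|(I-P)D\|_F\le4\varepsilon_t,\qquad\|D(I-P')\|_F\le4\varepsilon_t .$$
Define
$$M_i=PB_iP'+PB_i(I-D^+D)(I-P')+(I-P)(I-DD^+)B_i .$$
In the singular bases, these three terms are the three blocks of $M_i$. Moreover,
$$B_i-M_i=P(B_iD^+)D(I-P')+(I-P)D(D^+B_i).$$
Both $B_iD^+$ and $D^+B_i$ have operator norm at most $\kappa+1$. We may therefore take $\eta=17\kappa\varepsilon_t$.

The column spaces of the jumps of $W$ span a space of dimension at most $R$ that contains the column space of $D$. Hence $\operatorname{rank}\{(I-DD^+)\Delta_j\}\le e$ for $j\in J(W)$, and likewise for rows. A jump of rank $r_j$ in $B$ thus produces a jump of cost at most $\mu r_j+2me$ in $M$.

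Each jump is counted at most twice in the total cost, once in the initial matrix and once as a jump. The total is at most $2(\mu R'+2ms_We)\le8\bar\delta$. Take $q=\lceil8\bar\delta/\mu\rceil$. Then $R'\le q\le8\mu$ and $q\mu\le10\bar\delta$, so again $q\mu/|W_3|\le CK\bar\Lambda$.

In both cases, the round's first fold has $n\ge|W_3|/(8L)$ indices in $W_3$. Thus $q\mu L^4/n\le CK\bar\Lambda L^5$, and Lemma 11 applies. With probability at least $1-N^{-5}$, some candidate lies within
$$C\kappa\varepsilon_t+C\sigma\sqrt{K\bar\Lambda L^5}$$
of $\Theta_i$ for some $i\in W_1$.

**Step 2: the gaps shrink.** An unsolved segment is a window with $\bar\delta_\kappa\ge1$, so its length is at least $1/\bar\Lambda$. Apply Lemma 12 to the second fold in each such segment. The selection error is at most $C\sigma\sqrt{\bar\Lambda L^2}$. Hence the segment found in Step 1 is solved after round $t+1$.

This holds for every admissible $W_1$, so all new gaps inside $W$ are shorter than $|W|/K$. Also, each round solves at least one new segment while a gap remains. No gap is left after $T$ rounds, and $\varepsilon_T\le\varepsilon$. The total failure probability so far is at most $2LN^{-3}$. This proves (i).

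**Step 3: assignment.** The pool is independent of the even observations.

Let $\sigma=0$. Almost surely, a member of the pool fits an even observation $i$ only if it equals $\Theta_i$. Every segment with a nonzero matrix contains an even index. By (i), the kept matrices are therefore exactly $0$ and the values of $\Theta$. These form a fixed finite set, and almost surely each $X_i$ separates its elements. This proves (ii).

Let $\sigma>0$. By Lemma 12, except with probability $N^{-3}$, we have $\|Q_{i,h}-\Theta_i\|_F\le\omega_h$ for all $i$ and all $C_2L\le h\le h_i$. Then $h_i$ passes the test in Stage II, so the selected $h$ is at least $h_i$. Consequently,
$$\|\widehat\Theta_i-\Theta_i\|_F\le\|\widehat\Theta_i-Q_{i,h_i}\|_F+\omega_{h_i}\le3\omega_{h_i},$$
which proves (iii). ∎

## Appendix B. Technical details

### Proof of Lemma 10

We use two standard facts (Bochnak et al., 1998). Semialgebraic maps do not increase dimension. A semialgebraic surjection onto $Y$ whose fibres all have dimension $k$ has a domain of dimension $\dim Y+k$.

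A sequence in $\mathcal V_W$ is determined by its jumps in $J(W)$. Fix their ranks $r_i'$, for which there are finitely many choices. The tuples with these ranks form a semialgebraic set of dimension $\sum d(r_i')\le\sum d(r_i)$. This settles the terminal case.

For an inner window, the jumps must sum to $D_W$. Let $\rho=\operatorname{rank}D_W$, and consider the tuples whose sum has rank $\rho$. The maps $A\mapsto GAG'$, with $G,G'$ invertible, preserve ranks and act transitively on the matrices of rank $\rho$. If the fibre over $D_W$ is nonempty, the sum map is therefore onto these matrices, and all its fibres are linearly isomorphic. Each fibre has dimension at most $\sum d(r_i')-d(\rho)\le\delta(W)$. ∎

### Proof of Lemma 2

We perturb each $\Delta_i$, $i\in J(W)$, by a matrix $\Xi_i$. We require either that the row space of $\Xi_i$ lie in that of $\Delta_i$, or that its column space lie in that of $\Delta_i$. Either choice keeps the rank at most $r_i$. Once a choice is made for each $i$, the tuples $(\Xi_i)$ form a linear space of dimension $mR$.

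For a terminal window, let $\mathcal L$ consist of their sequences of partial sums. Then $\dim\mathcal L=mR\ge\delta(W)/2$. For an inner window, impose in addition that $\sum_i\Xi_i=0$. In both cases $\Theta+\mathcal L\subseteq\mathcal V_W$, so $\dim\mathcal L\le\delta(W)$. For inner windows we compare two choices.

*First choice.* Write $D_W=\mathbf U\mathbf V^\top$, where $\mathbf U,\mathbf V\in\mathbb R^{m\times R}$ concatenate the factors of the jumps. Keeping all row spaces gives $\dim\mathcal L\ge m(R-\operatorname{rank}\mathbf V)$. Keeping all column spaces gives $\dim\mathcal L\ge m(R-\operatorname{rank}\mathbf U)$. By Sylvester's inequality,
$$(R-\operatorname{rank}\mathbf U)+(R-\operatorname{rank}\mathbf V)\ge e,$$
so one of these two spaces has dimension at least $me/2$.

*Second choice.* Assign the jumps one at a time to whichever of two groups has the smaller total rank. The final totals $R_1\ge R_2$ differ by at most the largest rank, so $R_1\ge R/2$ and $R_2\ge R'/2$. Keep row spaces in the first group and column spaces in the second.

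The sum $\sum_i\Xi_i$ vanishes when compressed to the orthogonal complements of the kept row and column spaces. It therefore ranges over a space of dimension at most $m^2-(m-R_1)_+(m-R_2)_+$. Hence
$$\dim\mathcal L\ge mR-m^2+(m-R_1)_+(m-R_2)_+\ge\min(R_1,m)R_2\ge\min(R,m)R'/4 .$$

The two choices prove the lower bound in (4). For the upper bound, let $\rho=\operatorname{rank}D_W$ and let $r_{\max}$ be the largest jump rank. Since $\rho-r_{\max}\le R'$,
$$\delta(W)=2me+\rho^2-\sum_{i\in J(W)}r_i^2\le2me+(\rho-r_{\max})(\rho+r_{\max})\le2me+2\min(R,m)R'.$$
The better of the two choices thus has $\delta(W)\le(4+8)\dim\mathcal L$. ∎

### Proof of Lemma 11

Put $k=2\cdot33^2\cdot72\,q$. The assumption on $n$ gives $p\ge2k$. We analyze the first $k$ fits of a run, which involve at most $N^k$ possible sets $S$.

Call a batch *pure* if $(A_i,M_i)$ is constant on it. At most $q$ batches are impure. Let
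$$F(x)=\sqrt{\sigma^2+x^2}-\sigma,\qquad c_0=\sqrt{2/\pi}.$$
For a given $S$, let $i(j)$ be an index of batch $j$ that minimizes $\|\widehat Z_j-A_i\|_F$, and let $g_j$ be this minimum. Put $\bar M_j=M_{i(j)}$ and $H_j=\widehat Z_j-\bar M_j$. Then $\|H_j\|_F\le g_j+\eta$.

**Step 1: two uniform bounds.** For a matrix $Y$, define
$$f_j(Y)=\begin{cases}\ell^{-1}\sum_{i\in T_j}\big(|y_i-\langle X_i,M_i+Y\rangle|-|y_i-\langle X_i,M_i\rangle|\big)&\text{if }j\text{ is pure},\\[2pt]-\ell^{-1}\sum_{i\in T_j}|\langle X_i,Y\rangle|&\text{if }j\text{ is impure}.\end{cases}$$
Each summand is a 1-Lipschitz function of $\langle X_i,Y\rangle$ that vanishes at zero. Fix $S$, and let
$$\Gamma_S=\sup_{\|Y\|_S\le1}\Big|\sum_{j\in S}\{f_j(Y_j)-\mathbb Ef_j(Y_j)\}\Big| .$$

By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), for $u\ge1$ the $L^u$ norm of $\Gamma_S$ is at most four times that of
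$$\sup_{\|Y\|_S\le1}\Big|\frac1\ell\sum_{j\in S}\sum_{i\in T_j}\langle X_i,Y_j\rangle\Big|=\frac1{\sqrt\ell}\max_I\max\Big\{\frac{\|G_I^{(1)}\|_{\rm op}}{\sqrt\mu},\frac{\|G_I^{(2)}\|_{\rm op}}{\sqrt m},\frac{\|G_I^{(3)}\|_{\rm op}}{\sqrt m}\Big\}.$$
Here the $G_I$ are standard Gaussian matrices, because the $\phi_I$ are orthonormal. Each of the at most $3p$ ratios has mean at most $2$ and is $\mu^{-1/2}$-Lipschitz in $G_I$.

Take $u=(k+10)L\le C\mu L$. Gaussian concentration bounds the $L^u$ norm of $\Gamma_S$ by $C\sqrt{L/\ell}$. By Markov's inequality and a union bound, if $C_1$ is large then
$$\Gamma_S\le\lambda\quad\text{for all relevant }S, \tag{5}$$
except with probability $N^{-10}$.

For fixed $S$, the fit $\widehat Z$ depends only on the training data. Given these, the validation residuals of batch $j$ are independent centered Gaussians. Their variances are at least $\sigma^2+g_j^2$, with equality if $j$ is pure. The mean of $\ell$ absolute standard normals lies in $[1/2,1]$ except with probability $2e^{-c\ell}$. So, except with probability $N^{-10}$, for all relevant $S$,
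$$v_j\ge g_j/2\ \text{ for all }j\in S,\qquad v_j\le\sigma+F(g_j)\ \text{ for pure }j\in S. \tag{6}$$
From now on, fix data satisfying (5) and (6).

**Step 2: a basic inequality.** Replacing $\bar M_j$ by $\widehat Z_j$ changes the training loss of batch $j$ by at least $f_j(H_j)$. This is an identity for pure batches and the triangle inequality for impure ones. The optimality of $\widehat Z$ gives
$$\sum_{j\in S}f_j(H_j)\le\lambda\big(\|\bar M\|_S-\|\bar M+H\|_S\big).$$
We use (5) and evaluate the Gaussian expectations to obtain
$$c_0\sum_{j\text{ pure}}\{F(g_j)-F(\eta)\}-c_0\sum_{j\text{ impure}}\|H_j\|_F\le\lambda\big(\|H\|_S+\|\bar M\|_S-\|\bar M+H\|_S\big). \tag{7}$$

Decomposability of the nuclear norm (Recht et al., 2010) gives, for any matrices $A$ and $Y$,
$$\|Y\|_*+\|A\|_*-\|A+Y\|_*\le2\sqrt{2\operatorname{rank}A}\,\|Y\|_F .$$
Apply this to the three blocks of each coefficient and use the Cauchy–Schwarz inequality. The right side of (7) is at most
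$$2\sqrt2\,\lambda\sum_I\sqrt{\operatorname{cost}(\bar M[I])}\,\|H[I]\|_F .$$

Since $\phi_I$ sums to zero, $\bar M[I]$ is a linear combination of the jumps of $M$ inside the time span of $I$. Its cost is at most their total cost, which we denote by $\gamma_I$. Similarly, $\operatorname{cost}(\bar M[0])\le q\mu$.

For a dyadic interval $J$ with parent $I$, put $w_J=\gamma_I/\mu$, and put $w_{[p]}=q$. These weights do not depend on $S$. They sum to at most $2q$ on each level, and there are at most $L$ levels. On a half $J$ of $I$ we have $|\phi_I|\le|J\cap S|^{-1/2}$. Define
$$\theta_j=4L^{-3/2}\sum_{J\ni j}\sqrt{\frac{w_J}{|J\cap S|}}+2\cdot\mathbf 1\{j\text{ impure}\}.$$
Using $2\sqrt2/c_0\le4$, and $F(g_j)\le g_j$ for impure $j$, inequality (7) becomes
$$\sum_{j\in S}F(g_j)\le|S|F(\eta)+\sum_{j\in S}\theta_j(g_j+\eta). \tag{8}$$

**Step 3: a potential.** By the Cauchy–Schwarz inequality, $\theta_j^2\le\psi_j$, where
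$$\psi_j=\frac{32}{L^2}\sum_{J\ni j}\frac{w_J}{|J\cap S|}+8\cdot\mathbf 1\{j\text{ impure}\},\qquad\sum_{j\in S}\psi_j\le72q .$$
Let $\mathcal H_t=1+1/2+\dots+1/t$, with $\mathcal H_0=0$, and set
$$\Psi(S)=\frac{32}{L^2}\sum_Jw_J\,\mathcal H_{|J\cap S|}+8\,\#\{j\in S:j\text{ impure}\}.$$
Deleting $j$ lowers $\Psi$ by exactly $\psi_j$. Since $\mathcal H_p\le L$, we have $0\le\Psi\le72q$.

**Step 4: a failed fit lowers the potential.** Put $\varrho=4\eta+C_3\sigma\sqrt{q/p}$. Say that a fit *fails* if $g_j>\varrho$ for all $j\in S$, and consider a failed fit.

Convexity of $F$ gives $F(\eta)\le F(g_j)/4$. Also $g_j+\eta\le5g_j/4$. Thus (8) yields
$$\sum_{j\in S}F(g_j)\le2\sum_{j\in S}\theta_jg_j .$$
If $j$ is not suspicious, then $0<g_j\le4\sigma$ by (6). In that case $F(g_j)\ge g_j^2/(6\sigma)$, and so
$$2\theta_jg_j\le F(g_j)/2+12\sigma\theta_j^2 .$$
For suspicious $j$ we use $g_j\le2v_j$. Writing $\sum'$ for sums over suspicious batches, we obtain
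$$\frac12\sum_{j\in S}F(g_j)\le864\,\sigma q+4{\sum}'\theta_jv_j .$$

Since $|S|\ge p/2$ and $q\le p$, a large $C_3$ ensures that $\sum_jF(g_j)\ge(p/2)F(\varrho)\ge4\cdot864\,\sigma q$. Therefore
$$0<\sum_{j\in S}F(g_j)\le16{\sum}'\theta_jv_j .$$
In particular, some batch is suspicious and a deletion takes place.

A pure suspicious batch has $v_j\le2F(g_j)$ by (6). An impure one has $v_j\le\theta_jv_j$. Hence
$${\sum}'v_j\le33{\sum}'\theta_jv_j .$$
The deleted batch is drawn with probability proportional to $v_j$, so it satisfies $\mathbb E\theta_j\ge1/33$. By Jensen's inequality, $\mathbb E\psi_j\ge33^{-2}$.

**Step 5: conclusion.** Each failed fit lowers $\Psi$ by at least $33^{-2}$ in conditional expectation. Among the first $k$ fits, the expected number before the first success is therefore at most $33^2\cdot72q=k/2$. By Markov's inequality, a run contains a successful fit with probability at least $1/2$. All $6L$ runs fail with probability at most $N^{-6}$.

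A successful fit adds to the list a matrix within $\varrho$ of some $A_i$. Finally, $q/p\le4q\ell/n\le Cq\mu L^4/n$. ∎

### Proof of Lemma 12

Let $x_Q\in\mathbb R^n$ have entries $\langle X_i,Q-A\rangle$, and let $z=C\sigma\sqrt L$. By chi-square and Gaussian tail bounds, with probability at least $1-N^{-5}$, all $Q\in\mathcal Q$ satisfy
$$\tfrac12\sqrt n\,\|Q-A\|_F\le\|x_Q\|_2\le2\sqrt n\,\|Q-A\|_F,\qquad|\langle\xi,x_Q\rangle|\le z\|x_Q\|_2 .$$
The least-squares property then gives, for every $Q$,
$$\|x_{\widehat Q}\|_2^2-2z\|x_{\widehat Q}\|_2\le\|x_Q\|_2^2+2z\|x_Q\|_2 .$$
Hence $\|x_{\widehat Q}\|_2\le\|x_Q\|_2+2z$, and the claim follows. ∎
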